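# Nonparametric Regression Estimation When Only an Unknown Index Is Recurrent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai and Tjøstheim (2015) proved that the kernel regression estimator is asymptotically normal at rate $\sqrt{n(T)h^d}$ when the $d$-dimensional regressor is $\beta$-null recurrent with $n(T)$ regenerations. We construct a kernel estimator for which $d$ is replaced by $r$, the number of linear indices on which the regression function depends. Neither the indices nor $r$ are known, and $r=d$ gives the earlier limit law. The estimator is asymptotically equivalent to the one that knows the indices. The errors are i.i.d., independent of the regressor, and have finite variance. The result covers recurrent regressors of the earlier type. It also covers possibly transient regressors that mix any number of random walks with a $\beta$-null or positive recurrent autoregression containing the indices. For these we assume smooth positive innovation densities, integrability and growth conditions, and a globally bounded Hessian and volatility. For Gaussian cointegrated vector autoregressions, under the same bounds, consistent estimation is possible if and only if the indices carry at most two stochastic trends.

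**Keywords:** $\beta$-null recurrent; cointegration; dimension reduction; nonparametric regression; transient regressor

**JEL classifications:** C13; C14; C22

## 1. Introduction

A kernel estimator learns a regression function at a point from repeated visits to that point. For a scalar nonstationary regressor, the limit theory was developed by Karlsen and Tjøstheim [1], Karlsen *et al.* [2] and Wang and Phillips [3]. Cai and Tjøstheim [4] treat a $d$-dimensional $\beta$-null recurrent regressor with conditionally heteroscedastic errors. Their Theorem 1 states that

$$\sqrt{n(T)h^d}\,(\hat g(x)-g(x))\to_d N\Big(0,\;p_s^{-1}(x)\sigma^2(x)\int K^2\Big),\tag{1}$$

where $p_s$ is an invariant density and $n(T)$ is the number of regenerations. Related work treats general Harris chains and additive models [5], adaptation to smoothness [6], bandwidth choice [7] and confidence bands [8].

Two features limit (1). The rate deteriorates with $d$, even when some directions do not affect $g$. Moreover, the whole vector has to be $\beta$-null recurrent, which for a cointegrated linear system allows only one stochastic trend. With three trends the regressor is transient, and a neighbourhood of $x$ contains finitely many observations in all.

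In this paper, we show that both limitations depend on the directions in which $g$ varies. Suppose that these span an unknown space of unknown dimension $r\le d$. Theorem 1 gives (1) with $r$ in place of $d$, for an estimator that chooses its own smoothing directions and bandwidth. In the setting of [4], this recovers the limit law when $r=d$ and improves the rate by a power of $T$ when $r<d$. Under the additional conditions in A.1–A.3 below, the theorem also allows any number of stochastic trends outside the recurrent system that contains the indices. For example, let the regressor be a Gaussian random walk in any dimension, and let $g$ have one index and a bounded Hessian. We then obtain a normal limit at rate $T^{1/5-\delta}$ for any small $\delta>0$. Theorem 2 determines, for Gaussian vector autoregressions, exactly how many trends the indices may carry.

The closest earlier result for transient regressors is that of Dong *et al.* [9]. They prove a central limit theorem for a series estimator of the link in a single-index integrated model. There the number of indices is known to be one, the link is integrable and very smooth, and cointegration is excluded near the true index. We need none of these restrictions and also allow nonlinear dynamics. On the other hand, [9] allows linear process increments and martingale difference errors, which we do not. Parametric links are studied in [10,11]. For stationary or independent data, adaptation to index structure is well established [12–16].

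The main difficulty is that a small error in direction is multiplied by the size of the regressor, which grows like $\sqrt T$. We first find the directions roughly, and then refine them on longer and longer initial parts of the sample. The first step uses the median-of-means idea (see [17]). The second adapts the iteration of Hristache *et al.* [12] to a growing time horizon.

Section 2 gives the model and the estimator, Section 3 the asymptotic results, and Section 4 concludes. Appendix A collects the standard results that we use, and Appendix B contains the proofs.

Throughout, $|\cdot|$ is the Euclidean or operator norm, $P_W$ is the orthogonal projection on $W$, and $c,C$ are positive constants that may change from line to line. We write $X_T\prec Y_T$, or $Y_T\succ X_T$, if $P(|X_T|\le T^\delta Y_T)\to1$ for every $\delta>0$. We write $X_T\approx Y_T$ if $X_T\prec Y_T\prec X_T$, and $X_T\asymp_PY_T$ if both ratios are $O_P(1)$.

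## 2. Model and Estimation

The model is

$$y_t=g(x_t)+\varepsilon_t,\qquad \varepsilon_t=\sigma(x_t)e_t,\qquad t=1,\dots,T,\tag{2}$$

with $x_t\in\mathbb R^d$. We estimate $g$ at a fixed point $x$, using a region $\mathcal D$ that is either $\mathbb R^d$ or an open ball centred at $x$. Observations with $x_t\notin\mathcal D$ are discarded, and sums and maxima over $t$ omit them. Define

$$V=\operatorname{span}\{\nabla g(y):y\in\mathcal D\},\qquad r=\dim V,\qquad z_t=B'(x_t-x),$$

where the columns of $B$ are an orthonormal basis of $V$. We call $z_t$ the index. On $\mathcal D$, $g$ is a function of the index. This is no restriction, since $r=d$ is allowed.

We call a density $\varphi$ *regular* if it is positive, continuously differentiable and satisfies

$$\varphi(y)+|\nabla\varphi(y)|\le C\int_{|v|\le C}\varphi(y+v)\,dv\quad\text{for all }y.$$

Nondegenerate Gaussian densities are regular, as are densities for which $\nabla\log\varphi$ is continuous and bounded. Our theory covers the following regressors.

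- **Example 1:** $\{x_t\}$ is a $\beta$-null recurrent chain as in [4], with $p_s(x)>0$, and $\mathcal D$ is a sufficiently small ball. The space $V$ is arbitrary.
- **Example 2:** $x_t=Ax_{t-1}+\iota_t$, with $x_0$ fixed and $\mathcal D=\mathbb R^d$. The limit $\Pi=\lim A^t$ exists, so that any number of unit roots and cointegrating relations is allowed. The $\iota_t$ are i.i.d. with mean zero, a regular density and moments of all orders (two moments suffice if $A=I$). The number of stochastic trends in the index is $\rho=\operatorname{rank}(B'\Pi)$. Theorem 1 covers $\rho\le1$, with $\beta=1-\rho/2$.
- **Example 3:** $\mathcal D=\mathbb R^d$, and the index is a $\beta$-null recurrent autoregression $z_t=F(z_{t-1})+u_t$ with $F$ locally bounded, such as a threshold unit root process [18]. The regressor is an unknown nonsingular affine transformation of $z_t$ and $d-r$ centred random walks with finite variance. The innovations are i.i.d. with a regular joint density, and their components may be dependent.

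Let $K\ge0$ be a kernel on $[0,\infty)$. For a subspace $W$, put

$$\mathcal C_W(a,b)=\{y\in\mathcal D:|P_W(y-a)|\le b\},\qquad N_S(W)=\sum_{t\le S}K(|P_W(x_t-x)|).$$

We call $\mathcal C_W(a,b)$ a cylinder. The estimator has three steps and uses a small constant $\kappa>0$.

**Step 1 (pilot).** A *$b$-frame* is a tuple of sample points $x_{t_0},\dots,x_{t_d}$ such that, for $i=1,\dots,d$, the difference $x_{t_i}-x_{t_0}$ is within $b/(2d)$ of $b$ times the $i$th unit vector. Its *base* is $x_{t_0}$. Its *slope* is the gradient of the affine function that interpolates the pairs $(x_{t_i},y_{t_i})$. Frames are disjoint if they share no time index.

Given $S$ and $b$, put

$$\lambda=b\log(1/b),\qquad c_d=(d+1)(d+2)/2,\qquad J=\lceil 8(c_d+2)\log S\rceil.$$

Consider every cylinder of radius $b$, of any direction and position, that contains the bases of $J\lceil b^{-4}\rceil$ disjoint $b$-frames formed from observations up to time $S$. Take the first such collection in a fixed ordering of the time indices. Divide it into $J$ equal groups and average the slopes in each group. Let $\Gamma(S,b)$ be the set of vectors $v$ such that, for some cylinder, more than half of the averages are within $2\lambda$ of $v$.

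With $S=T$ and $b=T^{-\kappa}$, let $\hat V_0$ be a measurably chosen subspace of least dimension that is within $3\lambda$ of every point of $\Gamma(S,b)$. Put $\hat r=\dim\hat V_0$.

**Step 2 (refinement).** If $\hat r$ is $0$ or $d$, put $\hat V=\hat V_0$. Otherwise fix a dense sequence of points in $\mathcal D$ and an enumeration of its $\hat r$-tuples. Let $i_0$ be the least integer with $(1+\kappa)^{-i_0}\le\kappa$, and define the horizons

$$S_i=\lceil T^{(1+\kappa)^{i-i_0}}\rceil,\qquad i=0,\dots,i_0.$$

Start with $W=\hat V_0$, and do the following for $S=S_0,\dots,S_{i_0}=T$ in turn.

1. Put $b=N_S(W)^{-1/(\hat r+4)}$.
2. For each point $a$ of the sequence, let $\hat\nabla(a)$ be the least squares slope of $y_t$ on $(1,x_t)$, using the $t\le S$ with $x_t\in\mathcal C_W(a,b)$.
3. Among the first $S$ tuples, find the first whose slopes exist and form a matrix with least singular value at least $1/\log S$. If there is one, replace $W$ by the span of these slopes.

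The final $W$ is $\hat V$.

**Step 3 (smoothing).** For given exponents $\alpha_j$, put $h=N_T(\hat V)^{-\alpha_{\hat r}}$ and $\hat K_t=K(|P_{\hat V}(x_t-x)|/h)$. The estimator and its standard error $\hat s$ are

$$\hat g(x)=\frac{\sum_t\hat K_ty_t}{\sum_t\hat K_t},\qquad \hat s^2=\frac{\sum_t\hat K_t^2(y_t-\hat g(x))^2}{(\sum_t\hat K_t)^2}.\tag{3}$$

Undefined quantities may be given arbitrary values. The infeasible estimator obtained by using $V$ and $r$ in Step 3 is denoted by $\tilde g(x)$.

## 3. Asymptotic Theory

We use the following assumptions.

**A.1.** $\{e_t\}$ is i.i.d., independent of $\{x_t\}$, with mean zero and variance one. The function $\sigma$ is bounded on $\mathcal D$ and bounded away from zero on $\mathcal C_V(x,c)$ for some $c>0$.

**A.2.** $g$ is twice continuously differentiable on $\mathcal D$ with bounded Hessian, and $r\ge1$.

**A.3.** There are matrices $B_1,B_2$, possibly empty, with $(B,B_1,B_2)$ nonsingular and the following properties. Put

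$$\omega_t=B_1'(x_t-x),\qquad \zeta_t=B_2'(x_t-x),\qquad \xi_t=(z_t',\omega_t')'\in\mathbb R^m.$$

Then $\{\xi_t\}$ is a Harris recurrent chain with invariant measure $\pi$, and its number of regenerations satisfies $n(T)\approx T^\beta$ for some $\beta\in(0,1]$. In addition, (a) or (b) holds.

(a) $m=d$, and $\mathcal D$ is a ball whose closure is a small set on which $\pi$ has a positive Lipschitz density.

(b) $\mathcal D=\mathbb R^d$, $x_0$ is fixed, and

$$\xi_t=F(\xi_{t-1})+u_t,\qquad \zeta_t=\zeta_{t-1}+\eta_t,$$

with $F$ locally bounded. The pairs $(u_t,\eta_t)$ are i.i.d. with a regular density, $E\eta_t=0$ and $E|\eta_t|^2<\infty$. Furthermore, $\pi(|z|\le M)<\infty$ for every $M$, and $\max_{t\le T}|\omega_t|\prec1$.

**A.4.** $K$ is Lipschitz, $K(0)>0$, and $K=0$ on $[1,\infty)$. Moreover, $0<\kappa<\beta/(d^2+d+4)$, and $1/(j+4)<\alpha_j<1/(j+2)$ for $j=1,\dots,d$.

**Remark.** The condition $n(T)\approx T^\beta$ holds for $\beta$-null recurrent chains, and with $\beta=1$ for positive recurrent chains. Examples 1–3 satisfy A.3, with $\rho\le1$ in Example 2; see Appendix B. In case (a) the bounds in A.1 and A.2 are local, as in [4]. In case (b) they are global. The estimator does not use the decomposition in A.3, and its tuning needs only a lower bound on $\beta$. In Example 2, any $\kappa<1/(2d^2+2d+8)$ will do.

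Put $G=(B_1,B_2)$, $w_t=G'(x_t-x)$ and $D_T=\operatorname{diag}(I_{m-r},\sqrt T I_{d-m})$. Let $p_V$ be the density at $0$ of the index under $\pi$, restricted to $\mathcal D$. Three lemmas lead to the main result. The first describes the regressor inside the true cylinders.

**Lemma 1.** *Assume A.3 and $r\ge1$. Fix $a\in\mathcal D$ and put $b=T^{-\gamma}$.*

*(i) Let $0<\gamma<\beta/r$ and $s_t=(1,\;(x_t-a)'B/b,\;w_t'D_T^{-1})'$. All eigenvalues of $\sum_{t\le T}s_ts_t'1\{x_t\in\mathcal C_V(a,b)\}$ are $\approx T^\beta b^r$.*

*(ii) Let $0<\gamma<\beta/(d^2+d)$. The largest number of disjoint $b$-frames with base in $\mathcal C_V(a,b)$ is $\succ T^\beta b^{d^2+d}$.*

*(iii) There are random variables $p_T\to p_V>0$ a.s. such that, for every compactly supported Lipschitz $f$ on $\mathbb R^r$ and uniformly in $T^{-\beta/r}\le h\le1$,*

$$\sum_{t\le T}f(z_t/h)-n(T)h^rp_T\int f\;\prec\;T^\beta h^{r+1}+(T^\beta h^r)^{1/2}.$$

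**Lemma 2.** *Assume A.1 and A.2, and let $b$ be sufficiently small. Given the regressors, the following hold with probability at least $1-CS^{-2}$. Every point of $\Gamma(S,b)$ is within $3\lambda$ of $V$. Moreover, $\nabla g(a)\in\Gamma(S,b)$ for every $a\in\mathcal D$ such that $\mathcal C_V(a,b)$ contains the bases of $J\lceil b^{-4}\rceil$ disjoint $b$-frames up to time $S$.*

**Lemma 3.** *Under A.1–A.4, $P(\hat r=r)\to1$ and*

$$\max_{t\le T}\frac{|(P_{\hat V}-P_V)(x_t-x)|}{1+|z_t|}\prec T^{-2\beta/(r+4)}.$$

Our main result is the following.

**Theorem 1.** *Under A.1–A.4:*

*(i) $\hat s\approx T^{-\beta(1-r\alpha_r)/2}$ and $(\hat g(x)-\tilde g(x))/\hat s\to_p0$.*

*(ii) $(\hat g(x)-g(x))/\hat s\to_dN(0,1)$.*

*(iii) If $\sigma$ is a continuous function of the index, then*

$$\sqrt{n(T)h^r}\,(\hat g(x)-g(x))\to_dN\Big(0,\;p_V^{-1}\sigma^2(x)\int K_r^2\Big),$$

*where $K_r(v)=K(|v|)/\int_{\mathbb R^r}K(|u|)\,du$.*

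**Remark 1.** If $r=d$, then $\hat V=\mathbb R^d$ with probability tending to one. Thus (3) is the usual local constant estimator, and (iii) is (1), with two error moments instead of $4+\delta$. In this case any kernel and bandwidth allowed in [4] can also be used in Step 3, under the conditions given there.

If $r<d$, the exponent in (i) can be made arbitrarily close to $2\beta/(r+4)$. The bandwidth conditions of [4] permit at most $2\beta/(d+4)$. The value of $\beta$ may improve as well. For instance, suppose that the regressor consists of a Gaussian white noise and a Gaussian random walk, and that only the former affects $g$. Then $\beta=1$ in Theorem 1, whereas $\beta=1/2$ in (1).

**Remark 2.** By (ii), $\hat g(x)\pm1.96\,\hat s$ has asymptotic coverage $95\%$. Here the volatility may depend on all coordinates, including the transient ones. As in [4], the statements are for fixed $g$. If $r=0$, the argument for Lemma 2 gives $\hat r=0$ with probability tending to one, so that (3) is a sample mean.

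In Example 2, Theorem 1 leaves out $\rho\ge2$. For Gaussian innovations we can say exactly when estimation remains possible.

**Theorem 2.** *Let $\{x_t\}$ be as in Example 2, with Gaussian innovations and no restriction on $\rho$.*

*(i) There are an estimator $\check g(x)$ and a standard error $\check s$, not depending on $A$, $g$ or $\sigma$, with the following property. Whenever A.1 and A.2 hold and $\rho\le2$, we have $\check s\to_p0$ and $(\check g(x)-g(x))/\check s\to_dN(0,1)$.*

*(ii) Let $V$ be a subspace with $\rho\ge3$. No estimator of $g(x)$ is consistent for all $g$ that satisfy A.2 and have index space $V$. This holds even if $V$ and the law of the regressor are known, $\sigma=1$, and the errors are normal.*

**Remark.** The case $\rho=2$ is delicate. The true cylinder then receives of order $\log T$ observations, and the search in Step 1 has a cost of the same order. The proof uses rare earlier times at which the number of visits is an unusually large multiple of the logarithm. Such times were found for the planar random walk by Erdős and Taylor [19]. The resulting estimator converges extremely slowly, and part (i) is an existence statement only.

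## 4. Conclusions

We have extended the central limit theorem of [4] to an estimator whose rate is governed by the directions in which the regression function varies. Under A.1–A.4, ignorance of these directions has no first-order cost, even for a transient regressor.

Step 1 is designed for the proof and is computationally expensive, and we report no simulations. A faster pilot, endogenous errors, and the best rate for $g(x)$ when $\rho=2$ are not treated here.

## Appendix

### A. Some Markov Theory

The Markov chain facts below are in [1,20]. As in [1,4], a Harris recurrent chain is understood to satisfy a one-step minorization $P(y,\cdot)\ge s(y)\nu(\cdot)$. Under A.3(b) the transition density is bounded below on compact sets. We then take $s$ proportional to the indicator of the unit ball and $\nu$ uniform on that ball.

The split chain consists of an a.s. finite initial segment followed by i.i.d. cycles. If $U(f)$ is the sum of $f(\xi_t)$ over one cycle, we normalize $\pi$ by $EU(f)=\pi(f)$. For $\pi$-integrable $f$,

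$$n(T)^{-1}\sum_{t\le T}f(\xi_t)\to\pi(f)\quad\text{a.s.}\tag{A.1}$$

For a $\beta$-null recurrent chain there is a slowly varying $L_s$ such that $n(T)/(T^\beta L_s(T))$ converges in law to a positive variable. In the positive recurrent case, $n(T)/T$ has a positive limit.

From any point of a small set $E$, regeneration occurs within a fixed number of steps with probability bounded below. The number of further visits to $E$ in the current cycle therefore has a uniformly geometric tail. A cycle hits $H\subset E$ with probability at most $\pi(H)$, so

$$EU(1_H)^j\le C_j\,\pi(H),\qquad j\ge1.\tag{A.2}$$

We also use five standard inequalities.

- *Freedman* [21]. If a martingale $M$ starts at zero and has increments bounded by $C$, then $P(|M_T|\ge y,\ \langle M\rangle_T\le v)\le2\exp\{-y^2/(2v+2Cy)\}$.
- *Rosenthal and Doob* [22]. For centred i.i.d. $X_i$ and $j\ge2$, $E\max_{l\le n}|\sum_{i\le l}X_i|^j\le C_j\{(nEX_1^2)^{j/2}+nE|X_1|^j\}$.
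- *Kolmogorov–Rogozin* [22]. Suppose that $n$ terms of a sum of independent variables each put mass at most $1-c$ on every unit interval. Then the sum puts mass at most $Cl/\sqrt{cn}$ on every interval of length $l\ge1$.
- *Sauer* [23]. Sublevel sets of quadratic polynomials on $\mathbb R^d$ have VC dimension at most $c_d$. Hence cylinders cut out at most $(S+1)^{c_d}$ subsets of $S$ given points.
- *Maximal inequality.* Condition on the regressors, and let $\mathcal A$ be a finite set of vectors with $|c_t|\le\bar c_t$. Symmetrization and the sub-Gaussian bound for Rademacher sums give, under A.1,

$$E\max_{c\in\mathcal A}\Big|\sum_tc_t\varepsilon_t\Big|\le C\Big\{\log(2|\mathcal A|)\sum_t\bar c_t^2\Big\}^{1/2}.\tag{A.3}$$

### B. Mathematical Proofs

The Hessian $H$ of $g$ satisfies $H=P_VHP_V$. Since $\mathcal D$ is convex, for $a,y\in\mathcal D$,

$$|\nabla g(y)-\nabla g(a)|\le C|B'(y-a)|,\qquad |g(y)-g(a)-\nabla g(a)'(y-a)|\le C|B'(y-a)|^2.\tag{B.1}$$

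**Verification of the examples.** Example 1 satisfies A.3(a) on a small enough ball. Example 3 satisfies A.3(b) with no $\omega_t$, because compact sets are small and so have finite invariant measure.

For Example 2, write $\mathbb R^d=\ker\Pi'\oplus\operatorname{ran}\Pi'$. The coordinates $Y_t$ of $x_t$ along a basis of $\ker\Pi'$ form a stable autoregression. The coordinates $R_t$ along a basis of $\Pi'V$ form a $\rho$-dimensional random walk. Let $B_1$ span a complement of $V\cap\ker\Pi'$ in $\ker\Pi'$, and let $B_2$ span a complement of $\Pi'V$ in $\operatorname{ran}\Pi'$.

Then $\xi_t$ is a bijective affine function of $(R_t,Y_t)$, and $\zeta_t$ is a random walk. Also $\omega_t$ is an affine function of $Y_t$, whose moments are bounded, so $\max_{t\le T}|\omega_t|\prec1$. The product of Lebesgue measure and the stationary law of $Y$ is invariant. It is finite on $\{|z|\le M\}$, because $|R|\le C(1+M+|Y|)$ there.

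If $\rho=0$, the chain is positive Harris recurrent. For $\rho=1$ (compare [24]), the density of $R_t$ is at most $Ct^{-1/2}$. Moreover, $T^{-1/2}\#\{t\le T:|R_t|\le1\}$ converges in law to a positive variable [25]. Expand $Y_t$ as a geometrically weighted sum of innovations and condition on one innovation at a time. This gives $E(|Y_t|;|R_t|\le1)\le Ct^{-1/2}$, and so

$$E\,\#\{t\le T:|R_t|\le1,\ |Y_t|>M\}\le C\sqrt T/M.$$

For large $M$, the compact set $\{|R|\le1,|Y|\le M\}$ is thus visited of order $\sqrt T$ times with probability close to one. The chain is therefore recurrent. It is Harris recurrent because its transition laws are equivalent to Lebesgue measure, and (A.1) gives $n(T)\asymp_P\sqrt T$. $\square$

**Proof of Lemma 1.** In case (a), let $\mu_T$ be $n(T)\pi$ restricted to $\mathcal D$. In case (b), let $\mu_T=\sum_{t\le T}P(\xi_{t-1},\cdot)$. Almost surely, for all large $T$:

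(M1) The density of $\mu_T/n(T)$ is bounded below by a positive constant on each compact subset of the image of $\mathcal D$ in $\mathbb R^m$.

(M2) Its $z$-marginal has a density $p_T(z)$ with $p_T(z)\le C_M$ and $|p_T(z)-p_T(0)|\le C_M|z|$ for $|z|\le M$. Also $p_T:=p_T(0)\to p_V>0$.

In case (a), these follow by integrating a positive Lipschitz density over sections of a ball. In case (b), (M1) follows from (A.1) by keeping only the terms with $|\xi_{t-1}|\le1$.

For (M2) in case (b), let $q$ and $F_1$ be the innovation density and the autoregression function of the $z$-coordinates. Then $p_T(z)=n(T)^{-1}\sum_tq(z-F_1(\xi_{t-1}))$. By regularity, the supremum and the Lipschitz constant of $z\mapsto q(z-F_1(\xi))$ on $\{|z|\le M\}$ are at most $CP(\xi,\{|z|\le M+C\})$. This function is $\pi$-integrable, by invariance of $\pi$. Now apply (A.1).

Next, let $\mathcal F_T$ be a deterministic family of at most $T^C$ functions with $|f(\xi)|\le C1\{|z-z_*|\le b_f\}$, where $z_*$ is fixed and $b_f\le C$. We claim that

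$$\max_{f\in\mathcal F_T}\frac{|\sum_{t\le T}f(\xi_t)-\mu_T(f)|}{(1+T^\beta b_f^r)^{1/2}}\prec1.\tag{B.2}$$

In case (b) the numerator is the modulus of a martingale. By (M2), with probability tending to one, its predictable variation is at most $T^{\beta+\delta}b_f^r$ for all $f$. Freedman's inequality and a union bound give (B.2).

In case (a), (A.2) gives $E|U(f)|^j\le C_jb_f^r$. Apply the Rosenthal–Doob inequality to the first $T^{\beta+\delta}$ cycles. The probability that a centred partial sum exceeds $T^\delta(1+T^\beta b_f^r)^{1/2}$ is $O(T^{-j\delta/2})$ for every $j$, so a union bound applies. The initial segment contributes $O_P(1)$. The unfinished cycle contributes at most $C$ times the largest of $T+1$ copies of $U(1_{\mathcal D})$, which is $\prec1$. This proves (B.2).

*Part (iii).* By (M2),

$$\mu_T(f(z/h))=n(T)h^r\Big\{p_T\int f+O(h)\Big\}.$$

Apply (B.2) on a grid of bandwidths with mesh $T^{-3}$. Between grid points, the sum and the main term change by $O(T^{-1})$.

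*Part (i).* Put $L=T^\beta b^r$ and $k=d-m$, and let $I=\{t\le T:x_t\in\mathcal C_V(a,b)\}$. By (B.2) and (M2), $|I|\prec L$. By A.3 and Kolmogorov's inequality, $\max_{t\in I}|s_t|\prec1$. This bounds the largest eigenvalue.

For the lower bound, put $v_t=B'(x_t-a)/b$ and $s_t^0=(1,v_t',\omega_t')'$. Fix $m+1$ affinely independent points $(v,\omega)$ with $|v|<1$ and $\omega$ close to $B_1'(a-x)$. Take small balls around them, such that every affine function with a unit coefficient vector has modulus at least $c$ throughout one of the balls.

Let $r\gamma/\beta<\gamma_1<\gamma_2\le1$. By (B.2) and (M1), each ball is visited $\succ T^{\beta\gamma_2}b^r$ times up to time $T^{\gamma_2}$. The number of visits up to time $T^{\gamma_1}$ is $\prec T^{\beta\gamma_1}b^r$. Hence

$$\lambda_{\min}\Big(\sum_{t\in I\cap(T^{\gamma_1},T^{\gamma_2}]}s_t^0s_t^{0\prime}\Big)\succ T^{\beta\gamma_2}b^r.\tag{B.3}$$

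If $k=0$, this finishes the proof. Otherwise fix a small $\delta>0$ and consider the time blocks

$$\big(T^{1-(2k-2j+1)\delta},\;T^{1-(2k-2j)\delta}\big],\qquad j=0,\dots,k.$$

The $k$ gaps between them have length at least $T^{1-2k\delta}$. By (B.3) there are weights $l_{jt}$, depending only on $\{\xi_t\}$ and supported on the part of $I$ in block $j$, with

$$\sum_tl_{jt}s_t^0=(1,0,\dots,0)',\qquad \sum_tl_{jt}^2\prec T^{2k\delta}/L.$$

Put $\bar\zeta_j=\sum_tl_{jt}\zeta_t/\sqrt T$. Then $|\bar\zeta_j|\prec T^{k\delta}$.

Condition on all $u_t$, and on the $\eta_t$ outside the gaps. Since the weights sum to one, $\sqrt T(\bar\zeta_j-\bar\zeta_{j-1})$ is a constant plus the sum of the $\eta_t$ over gap $j$. These $k$ differences are therefore conditionally independent. When $|u_t|\le1$, the conditional density of $\eta_t$ is uniformly bounded below on the ball of radius 2. With probability tending to one, each gap contains at least $cT^{1-2k\delta}$ such times.

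By the Kolmogorov–Rogozin inequality, $\bar\zeta_j-\bar\zeta_{j-1}$ is within $T^{-(k+1)\delta}$ of any given hyperplane with conditional probability $O(T^{-\delta})$. Apply this successively to hyperplanes containing the previous differences. With probability tending to one, the matrix with rows $(1,\bar\zeta_j')$ has determinant at least $T^{-k(k+1)\delta}$ in modulus. Its inverse thus has norm $\prec T^{C\delta}$, with $C$ depending only on $k$.

Let $c=(c_0,c_1',c_2')'$ be partitioned according to $1$, $(v_t,\omega_t)$ and $\zeta_t/\sqrt T$, and put $Q=\sum_{t\in I}(c's_t)^2$. By the Cauchy–Schwarz inequality,

$$|c_0+c_2'\bar\zeta_j|^2=\Big|\sum_tl_{jt}c's_t\Big|^2\le Q\sum_tl_{jt}^2.$$

Hence $c_0^2+|c_2|^2\prec T^{C\delta}Q/L$, uniformly in $c$. By (B.3) with $\gamma_2=1$,

$$L|c_1|^2\prec Q+L|c_2|^2\prec T^{C\delta}Q.$$

Since $\delta$ is arbitrary, the least eigenvalue is $\succ L$.

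*Part (ii).* In case (a), take the balls of radius $b/(4d)$ around $a$ and around its translates by $b$ along the $d$ axes. Each contains $\succ T^\beta b^d$ sample points, by (B.2) with the same proof for $d$-dimensional balls. One point from each ball makes a frame.

In case (b), start a trial at each visit of $\xi_t$ to the unit ball that comes at least $d+2$ steps after the start of the previous trial. The trial succeeds if the next $d+1$ observations form a $b$-frame with base in $\mathcal C_V(a,b)$. The innovation density is bounded below on compact sets, and $F$ is locally bounded. So the first step puts $\xi$ within $b$ of a fixed point having the same index as $a$, with conditional probability at least $cb^d$. Each of the next $d$ steps hits its prescribed ball with conditional probability at least $cb^d$.

The successes thus dominate independent Bernoulli variables with mean $cb^{d^2+d}$. By (A.1), the number of completed trials is $\succ T^\beta$. The assertion follows. $\square$

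**Proof of Lemma 2.** Condition on the regressors. The matrix of edges of a frame is $b(I+R)$ with $|R|\le1/2$. Its slope therefore equals the gradient of $g$ at the base, plus a bias $O(b)$, plus a centred error with variance $O(b^{-2})$.

Call a group good if its average slope is within $\lambda$ of the average of the gradients at its bases. The latter average belongs to $V$. By Chebyshev's inequality, a group is bad with probability at most $Cb^2/\lambda^2\le1/4$. The groups of one cylinder are independent. By Hoeffding's inequality, half or more of them are bad with probability at most $e^{-J/8}$.

At most $(S+1)^{c_d}$ collections occur. Hence, with probability at least $1-CS^{-2}$, good groups form a strict majority in every collection.

Two strict majorities intersect, so each $v\in\Gamma(S,b)$ is within $2\lambda$ of a good average, and hence within $3\lambda$ of $V$. In $\mathcal C_V(a,b)$, all gradients are within $Cb\le\lambda$ of $\nabla g(a)$ by (B.1). All good averages are then within $2\lambda$ of $\nabla g(a)$. $\square$

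**Proof of Lemma 3.** Fix $r$ points whose gradients span $V$. Since $\beta-(d^2+d)\kappa>4\kappa$, Lemmas 1(ii) and 2 show that these gradients belong to $\Gamma(T,T^{-\kappa})$ with probability tending to one. By Lemma 2, $V$ is a candidate in the definition of $\hat V_0$, so $\hat r\le r$. A subspace of dimension at most $r$ that is within $3\lambda$ of a fixed basis of $V$ has dimension $r$ when $\lambda$ is small, and its projection is within $O(\lambda)$ of $P_V$. Thus

$$P(\hat r=r)\to1,\qquad |P_{\hat V_0}-P_V|\prec T^{-\kappa}.\tag{B.4}$$

This settles the case $r=d$. Let $r<d$ and $\theta=\beta/(r+4)$.

Every $r$-dimensional $W$ near $V$ is the column space of $B+G\Delta'$ for a unique matrix $\Delta$, with $|\Delta|\le C|P_W-P_V|$. Define $\operatorname{dis}_S(W)=|\Delta D_S|$, which is at least $|\Delta|$. The formula for a projection gives

$$|(P_W-P_V)y|\le C(|\Delta||B'y|+|\Delta G'y|).$$

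Since $\max_{t\le S}|D_S^{-1}w_t|\prec1$, it follows for each fixed $a$ that

$$\max_{t\le S}\frac{|(P_W-P_V)(x_t-a)|}{1+|B'(x_t-a)|}\prec\operatorname{dis}_S(W).\tag{B.5}$$

We show that one update at horizon $S$, producing $W^+$, has the following effect:

$$\operatorname{dis}_S(W)\prec S^{-\theta-\delta_0}\ \text{ for some }\delta_0>0\quad\Longrightarrow\quad\operatorname{dis}_S(W^+)\prec S^{-2\theta}.\tag{B.6}$$

Here $W$ may depend on all the data. By (A.1), both $N_S(V)$ and $\#\{t\le S:|z_t|\le2\}$ are $\approx S^\beta$. By (B.5) and the Lipschitz property of $K$,

$$N_S(W)/N_S(V)-1\prec\operatorname{dis}_S(W).\tag{B.7}$$

So the radius in Step 2 satisfies $b\approx S^{-\theta}$. Fix $a$ and a small $\delta>0$. By (B.5), with probability tending to one, the following inclusions hold on the sample points up to time $S$:

$$\mathcal C_V(a,S^{-\theta-\delta})\subset\mathcal C_W(a,b)\subset\mathcal C_V(a,S^{-\theta+\delta}).$$

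Write the local regression in the coordinates

$$s_t=(1,\;S^\theta(x_t-a)'B,\;w_t'D_S^{-1})',$$

and note that $\beta-r\theta=4\theta$. Lemma 1(i) for the inner cylinder shows that the Gram matrix has least eigenvalue $\succ S^{4\theta-C\delta}$. The outer cylinder contains $\prec S^{4\theta+r\delta}$ points, on which $|s_t|\prec S^\delta$. On these points, (B.1) gives

$$g(x_t)=c_*'s_t+O(S^{-2\theta+2\delta}),\qquad c_*=(g(a),\;S^{-\theta}\nabla g(a)'B,\;0)'.$$

The sum of $s_t$ times these remainders is $\prec S^{2\theta+C\delta}$. So is the sum of $s_t\varepsilon_t$. To see this, apply (A.3) to all subsets of the outer cylinder that are cut out by cylinders. This family depends only on the regressors and has polynomial size.

The least squares coefficient vector therefore differs from $c_*$ by $\prec S^{-2\theta+C\delta}$. As $\delta$ is arbitrary,

$$\hat\nabla(a)=\nabla g(a)+BE_1+GD_S^{-1}E_2,\qquad |E_1|\prec S^{-\theta},\quad|E_2|\prec S^{-2\theta}.\tag{B.8}$$

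By continuity of $\nabla g$, the enumeration has a first tuple whose true gradients are independent. The finitely many earlier tuples have estimated least singular value $\prec S^{-\theta}$, by (B.8). Hence this tuple is selected with probability tending to one. Its matrix of slopes is $BH+GD_S^{-1}E$, where $H$ tends in probability to a nonsingular matrix and $|E|\prec S^{-2\theta}$. Thus $\operatorname{dis}_S(W^+)=|EH^{-1}|\prec S^{-2\theta}$, which proves (B.6).

By (B.4),

$$\operatorname{dis}_{S_0}(\hat V_0)\prec T^{-\kappa}S_0^{1/2}\prec S_0^{-1/2}.$$

Since $\theta\le1/5$, (B.6) applies at $S_0$. After the update at $S_i$,

$$\operatorname{dis}_{S_{i+1}}(W^+)\le(S_{i+1}/S_i)^{1/2}\operatorname{dis}_{S_i}(W^+)\prec S_i^{-2\theta+\kappa/2}.$$

The hypothesis of (B.6) holds at $S_{i+1}$ provided that $2\theta-\kappa/2>\theta(1+\kappa)$. This is the inequality $\kappa<2\beta/(2\beta+r+4)$, which follows from A.4. The number of updates is fixed, so $\operatorname{dis}_T(\hat V)\prec T^{-2\theta}$. Now use (B.5). $\square$

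**Proof of Theorem 1.** Put $\alpha=\alpha_r$, $\theta=\beta/(r+4)$ and

$$h_*=N_T(V)^{-\alpha},\qquad K_t=K(|z_t|/h_*),\qquad L=T^{\beta(1-r\alpha)}.$$

The variables $h_*$ and $K_t$ depend only on the regressors, and $h_*\approx T^{-\alpha\beta}$. Let $I=\{t\le T:|z_t|\le2h_*\}$ and $v_T^2=\sum_tK_t^2\sigma^2(x_t)$. Lemma 1(iii) and the symmetry of the kernel give

$$|I|\approx\sum_tK_t\approx v_T^2\approx L,\qquad\sum_tK_tz_t\prec Lh_*^2+L^{1/2}h_*.\tag{B.9}$$

By Lemma 3 and the argument for (B.7), $h/h_*-1\prec T^{-2\theta}$. Since $\alpha<2/(r+4)$, the number $\delta_0=\theta-\alpha\beta/2$ is positive. With probability tending to one, both sets of weights vanish outside $I$, and

$$\max_t|\hat K_t-K_t|\prec T^{-2\theta}/h_*\approx T^{-2\delta_0}.\tag{B.10}$$

In particular, $\sum_t\hat K_t/\sum_tK_t-1\prec T^{-2\delta_0}$.

*Bias.* By (B.1), (B.9) and (B.10),

$$\sum_t\hat K_t(g(x_t)-g(x))\prec Lh_*^2+L^{1/2}h_*+LT^{-2\theta}.$$

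The same bound holds with $K_t$ in place of $\hat K_t$. Now

$$L^{1/2}h_*^2\approx T^{\beta\{1-(r+4)\alpha\}/2},\qquad L^{1/2}T^{-2\theta}=T^{\beta r\{1/(r+4)-\alpha\}/2}.$$

Both exponents are negative. The bias sums are therefore $\prec T^{-\delta_1}L^{1/2}$ for some $\delta_1>0$.

*Effect of the estimated weights on the errors.* Condition on the regressors. With probability tending to one, $|x_t-x|\le T$ on $I$. Consider all vectors

$$\big(K(|P_W(x_t-x)|/h')-K_t\big)_{t\in I},\qquad\dim W=r,\quad h_*/2\le h'\le2h_*,$$

whose entries are at most $T^{-\delta_0}$ in modulus. They depend on the bounded finite-dimensional parameter $(P_W,h')$ with Lipschitz constant at most $T^C$. This set thus contains a $T^{-2}$-net in the maximum norm of polynomial size. By (B.10), it contains $(\hat K_t-K_t)_{t\in I}$ with probability tending to one. Applying (A.3) to the net gives

$$\sum_t(\hat K_t-K_t)\varepsilon_t\prec T^{-\delta_0}L^{1/2}+T^{-2}\sum_{t\in I}|\varepsilon_t|\prec T^{-\delta_0}L^{1/2}.$$

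Since $\sum_tK_t\varepsilon_t\prec L^{1/2}$, these bounds show that

$$\frac{\sum_tK_t}{v_T}\,(\hat g(x)-g(x))=\frac{\sum_tK_t\varepsilon_t}{v_T}+o_P(1).\tag{B.11}$$

The same expansion holds for $\tilde g(x)$.

*Limit law.* We have $\max_tK_t^2\sigma^2(x_t)/v_T^2\to_p0$. Given the regressors, Lindeberg's theorem and the weak law for weighted i.i.d. variables apply. They give

$$\sum_tK_t\varepsilon_t/v_T\to_dN(0,1),\qquad\sum_tK_t^2\varepsilon_t^2/v_T^2\to_p1.$$

By (B.10), $\sum_t(\hat K_t^2-K_t^2)\varepsilon_t^2\prec T^{-2\delta_0}L$. On $I$,

$$|y_t-\hat g(x)-\varepsilon_t|\le Ch_*+|\hat g(x)-g(x)|=o_P(1)$$

uniformly in $t$, and $\sum_t\hat K_t^2=O_P(v_T^2)$. Minkowski's inequality now yields $\hat s\sum_tK_t/v_T\to_p1$. Together with (B.9) and (B.11), this proves (i) and (ii).

Under the condition in (iii), Lemma 1(iii) applied to $K(|\cdot|)$ and its square gives

$$n(T)h^r\,\frac{v_T^2}{(\sum_tK_t)^2}\to_pp_V^{-1}\sigma^2(x)\int K_r^2.$$

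So (iii) follows from (B.11). $\square$

**Proof of Theorem 2.** We use the coordinates from the verification of Example 2.

*Part (i).* Let $b=1/\log\log\log\log T$. Define $\check V$ as in Step 1, using the union of the sets $\Gamma(S,b)$ over $\log T\le S\le T$. Omit Step 2. Apply Step 3 to the first $T_0=\lfloor b^{-1/8}\rfloor$ observations, with $\alpha_j=1/(j+1)$ and a kernel as in A.4. This defines $\check g(x)$ and $\check s$.

The covariance matrix of $\xi_t$ is at least $cI$ and has determinant of order $t^\rho$. From a starting point in the unit ball, its mean is bounded. Its density is therefore at most $Ct^{-\rho/2}$, and at least $ct^{-\rho/2}$ on the unit ball. For $\rho\le2$, the renewal probabilities of the split chain thus satisfy $q_t\ge c/t$. The chain is recurrent, and Harris recurrent as before.

Let $\tau$ be the length of a cycle. Decomposing at the last renewal gives $P(\tau>s)\sum_{t\le s}q_t\le1$, and so

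$$P(\tau>s)\le C/\log s.\tag{B.12}$$

If $\rho=2$, then $En(S)=O(\log S)$. Applying (B.12) with $s=\sqrt S$ to the first $\delta\log S$ cycles gives

$$P(n(S)<\delta\log S)\le C\delta+o(1).$$

Hence, for $\rho=0,1,2$, we have $n(S)\asymp_P\Lambda(S)$, with $\Lambda(S)=S,\sqrt S,\log S$ respectively.

We claim that, for fixed $a$, the cylinder $\mathcal C_V(a,b)$ has the number of frames required in Lemma 2 at some $S\in[\log T,T]$, with probability tending to one. Put

$$Q=b^{-(d^2+d+5)},\qquad\ell=\lfloor(\log\log T)^{1/2}\rfloor,\qquad n_j=\lceil e^{j\ell}\rceil\quad(0\le j<\ell).$$

For $j\ge1$, let $A_j$ be the event that all cycles with numbers in $(n_{j-1},n_j]$ have length at most $e^{n_j/Q}$. These events are independent. By (B.12),

$$P(A_j)\ge(1-CQ/n_j)^{n_j}\ge e^{-2CQ}.$$

Since $\ell e^{-2CQ}\to\infty$, some $A_j$ occurs with probability tending to one. The probability that, for some $j$, one of the first $n_{j-1}$ cycles is longer than $e^{n_j/Q}$ is at most $CQ\ell e^{-\ell}\to0$. The initial segment has length $O_P(1)$.

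Consequently, with probability tending to one, there is a $j\ge1$ such that $n_j$ regenerations occur before time $S-d-1$, where

$$S=\lceil e^{2n_j/Q}\rceil\in[\log T,T].$$

Regenerations occur only in the unit ball. At least $\lfloor n_j/(d+2)\rfloor$ of the trials in the proof of Lemma 1(ii) are thus completed by time $S$. By Chernoff's bound, simultaneously for all $j\ge1$, that many initial trials give at least $cn_jb^{d^2+d}$ successes, except with probability at most $\ell\exp(-cn_1b^{d^2+d})\to0$. The required number of frames is

$$O(b^{-4}\log S)=O(n_jb^{d^2+d+1}).$$

This proves the claim.

The failure probabilities in Lemma 2 sum to $o(1)$ over $S\ge\log T$. As in (B.4), with probability tending to one, $\dim\check V=r$ and $|P_{\check V}-P_V|\le Cb\log(1/b)$. Hence

$$\max_{t\le T_0}|(P_{\check V}-P_V)(x_t-x)|=O_P(T_0^{-6}).$$

Let $h_*=N_{T_0}(V)^{-1/(r+1)}$ and $K_t=K(|z_t|/h_*)$. The feasible weights differ from $K_t$ by $O_P(T_0^{-5})$, uniformly in $t\le T_0$. Replacing them by $K_t$ therefore changes each sum in (3) by $o_P(1)$.

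Properties (M1) and (M2) did not use the growth rate of $n(T)$, so they hold here. Put $h_0=\Lambda(T_0)^{-1/(r+1)}$. By (A.1), $h_*\asymp_Ph_0$. For every fixed $c>0$, the count $\#\{t\le T_0:|z_t|\le ch_0\}$ has compensator $\asymp_P\Lambda(T_0)h_0^r=1/h_0$. Its martingale part is $O_P(h_0^{-1/2})$, by Freedman's inequality. It follows that

$$\sum_tK_t\asymp_P\sum_tK_t^2\asymp_P1/h_0.$$

The conditional standard deviation of the estimator with weights $K_t$ is thus $\asymp_Ph_0^{1/2}$, while its bias is $O_P(h_0)$. Lindeberg's theorem and the weighted law of large numbers complete the proof, as for Theorem 1.

*Part (ii).* Let $\chi$ be smooth and compactly supported on $\mathbb R^r$, with $\chi(0)=1$. Put

$$g_0(y)=|B'(y-x)|^2,\qquad g_1(y)=g_0(y)+\chi(B'(y-x)).$$

Both functions satisfy A.2 and have index space $V$, and $g_1(x)-g_0(x)=1$. The covariance matrix of $z_t$ is at least $cI$ and has $\rho$ eigenvalues of order $t$. The Kullback–Leibler divergence between the two laws of the sample is therefore

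$$\tfrac12\sum_{t\le T}E\chi^2(z_t)\le C\sum_{t\ge1}t^{-\rho/2}=:C_0<\infty.$$

By the Bretagnolle–Huber inequality [26], the two error probabilities of any test between them sum to at least $e^{-C_0}/2$. An estimator consistent under both $g_0$ and $g_1$ would give a test whose errors tend to zero. This is a contradiction. $\square$
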